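\documentclass[final]{siamltex}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}

\numberwithin{algorithm}{section}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bE}{\mathbf E}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{A short convergence proof of the Newton--Noda iteration for discretized saturable nonlinear Schr\"odinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
C.-S. Liu introduced a positivity preserving Newton--Noda iteration for the algebraic eigenvalue problem that arises from the saturable nonlinear Schr\"odinger equation. We give a short, self-contained proof of his convergence theorem. Assume that the linear part is an irreducible $Z$-matrix, that the parameters of the nonlinearity are positive, and that the step length is chosen either by Liu's theoretical rule or by halving until a sufficient increase test is met. Then, from every positive unit vector, the iterates stay positive, the eigenvalue approximations increase, all but finitely many steps are full steps, and the whole sequence converges quadratically to the unique positive solution. The proof rests on the discrete maximum principle and one Taylor expansion. It uses no matrix inverses, no subsequences, and no local convergence theorem for Newton's method.
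\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}

\section{Introduction}
Standing waves $\phi=e^{-i\lambda z}u(x)$ of the saturable nonlinear Schr\"odinger equation
\[
i\frac{\partial\phi}{\partial z}=-\nabla^2\phi+\Gamma\Bigl(1-\frac{1}{a(x)+|\phi|^2}\Bigr)\phi
\]
solve a nonlinear elliptic eigenvalue problem, and in the search for ground states one looks for a positive $u$ of unit mass. Finite differences turn this into the nonlinear algebraic eigenvalue problem (NAEP)
\begin{equation}\label{naep}
\cA(\bu)\bu=\lambda\bu,\quad \bu^T\bu=1,\qquad
\cA(\bu)=A+\Gamma\,\mathrm{diag}\Bigl(\be-\frac{\be}{\ba+\bu^{[2]}}\Bigr).
\end{equation}
Our standing assumptions are that $\Gamma>0$, $\ba>0$, and $A\in\mathbb R^{n\times n}$ is an irreducible $Z$-matrix. In particular, $A$ may be any irreducible $M$-matrix, symmetric or not.

Liu \cite{Liu} proposed to solve (\ref{naep}) by the Newton--Noda iteration (NNI), a damped Newton method in which the eigenvalue is updated as in Noda's iteration \cite{Noda,Elsner}. For a specified choice of step lengths, he showed that the iterates remain positive, that the eigenvalue approximations increase, that every limit point is a positive eigenvector, and that convergence near such an eigenvector is quadratic \cite[Theorems 2.2, 2.5, 4.1 and 4.4]{Liu}. (Numbers refer to the arXiv version, which is the one we compare with.) His proof inverts the bordered Jacobian, estimates the error caused by normalization, extracts subsequences to bound the iterates and the step lengths from below, and compares NNI with Newton's method to obtain the rate. Huang and Yang \cite{HY1} carry these results over to the Gross--Pitaevskii equation and refer to \cite{Liu} for the proofs. Related iterations are studied in \cite{DL,HY2} and, for nonnegative tensors, in \cite{LGL,XBL}.

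We prove all four results by a shorter route, for a class of step rules that contains Liu's rule and a halving procedure with a sufficient increase test. We obtain convergence of the whole sequence to the unique positive solution, and quadratic error bounds that hold at every step. There are three simplifications.
\begin{enumerate}
\item One inequality, read off from the largest entry of a quotient of vectors, shows that the Newton system is solvable, that its eigenvalue correction is nonnegative, and that this correction controls the vector correction.
\item The length of each step is at most a constant times the increase of the eigenvalue approximation, and each damped step increases it by a fixed amount. Summing gives convergence and shows that damping stops.
\item The exact eigenvalue lies between the smallest and the largest entry of $\cA(\bu)\bu/\bu$. After a full step these entries agree to second order, which gives the quadratic rate.
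\end{enumerate}

The algorithm, the expansion (\ref{taylor}), the test (\ref{test}) at $\theta=1$, and the bounds in Lemma \ref{lem:K} are due to Liu, and are proved again here. The other tools are also known. The enclosure in item 3 is a nonlinear form of the Collatz--Wielandt bounds \cite{Collatz,Wielandt}, and uniqueness results for problems of this type appear in \cite{CCM,CKMS}. Halving to a sufficient increase follows Armijo \cite{Armijo}. Bounding the length of a path by the change of a monotone quantity is standard for descent methods \cite{AMA}. To absorb the normalization we use the scaling invariant form of the problem, as in \cite{JKM,AHP}.

Section 2 describes NNI and its step rule, and Section 3 collects the estimates. Section 4 proves global and quadratic convergence, and Section 5 concludes. For numerical experiments we refer to \cite{Liu,HY1}.

We write $\|\cdot\|$ for the $2$-norm, $\bv^{(i)}$ for the $i$th entry of $\bv$, and $\be=[1,\ldots,1]^T$. Products, quotients, squares $\bv^{[2]}$ and inequalities of vectors are taken entrywise, and $\min(\bv)$ and $\max(\bv)$ are the extreme entries of $\bv$. A $Z$-matrix is a real square matrix with no positive entry off the diagonal. The matrix $A$ is irreducible if there is no nonempty proper index set $S$ with $A_{ij}=0$ for all $i\in S$ and $j\notin S$.

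\section{The Newton--Noda iteration}
For $\bu>0$ put
\[
\bg(\bu)=\frac{\cA(\bu)\bu}{\bu}.
\]
A positive unit vector $\bu$ solves (\ref{naep}) exactly when $\bg(\bu)=\lambda\be$. Given a positive unit vector $\bu_k$, define
\[
\lambda_k=\min(\bg(\bu_k)),\qquad \br_k=\cA(\bu_k)\bu_k-\lambda_k\bu_k\ge0 .
\]
The Jacobian of $\bu\mapsto\cA(\bu)\bu-\lambda_k\bu$ at $\bu_k$ is the $Z$-matrix
\[
J_k=\cA(\bu_k)-\lambda_kI+\mathrm{diag}(\bd_k),\qquad
\bd_k=\frac{2\Gamma\,\bu_k^{[2]}}{(\ba+\bu_k^{[2]})^{[2]}},
\]
and it satisfies
\begin{equation}\label{Ju}
J_k\bu_k=\br_k+\bd_k\bu_k\ge\bd_k\bu_k>0 .
\end{equation}
Newton's equations for (\ref{naep}) at $(\bu_k,\lambda_k)$ are
\begin{equation}\label{newton}
J_k\Delta_k=\delta_k\bu_k-\br_k,\qquad \bu_k^T\Delta_k=0 .
\end{equation}
Algorithm \ref{alg} is Liu's iteration without the stopping test. If $\br_k=0$, it stays at $\bu_k$.

\begin{algorithm}
\begin{enumerate}
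\item Take $\bu_0>0$ with $\|\bu_0\|=1$, and set $\lambda_0=\min(\bg(\bu_0))$.
\item {\bf for} $k=0,1,2,\ldots$
\item \quad Find $(\Delta_k,\delta_k)$ from (\ref{newton}).
\item \quad Select $\theta_k\in(0,1]$ by rule (R) of Section \ref{sec:theta}.
\item \quad Set $\bw_{k+1}=\bu_k+\theta_k\Delta_k$ and $\bu_{k+1}=\bw_{k+1}/\|\bw_{k+1}\|$.
\item \quad Set $\lambda_{k+1}=\min(\bg(\bu_{k+1}))$.
\end{enumerate}
\caption{Newton--Noda iteration (NNI)}
\label{alg}
\end{algorithm}

\subsection{Positivity of $\bu_k$}
We use the discrete maximum principle in the following form. Let $Z$ be a $Z$-matrix, let $\bu>0$, and let $\bx/\bu$ attain its maximum $t$ at the index $i$. Then
\begin{equation}\label{mp}
(Z\bx)^{(i)}\ge t\,(Z\bu)^{(i)},
\end{equation}
because $Z_{ij}\bx^{(j)}\ge tZ_{ij}\bu^{(j)}$ for $j\ne i$, with equality for $j=i$.

\begin{lemma}\label{lem:step}
Let $\bu_k$ be a positive unit vector. Then {\rm(\ref{newton})} has exactly one solution, and
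\begin{equation}\label{step}
\min(\bu_k)\min(\bd_k)\,\|\Delta_k\|\le\delta_k,\qquad \bu_k+\Delta_k>0 .
\end{equation}
Moreover, $\delta_k>0$ if $\br_k\ne0$.
\end{lemma}

\begin{proof}
We drop the index $k$ and first show that, for real $\gamma$,
\begin{equation}\label{key}
\bu^T\bx=0,\quad J\bx\le\gamma\bu\qquad\Longrightarrow\qquad \min(\bu)\min(\bd)\,\|\bx\|\le\gamma .
\end{equation}
Since $\bu^T\bx=0$, the number $t=\max(\bx/\bu)$ is nonnegative. At an index $i$ where it is attained, (\ref{Ju}) and (\ref{mp}) give $t\,\bd^{(i)}\bu^{(i)}\le(J\bx)^{(i)}\le\gamma\bu^{(i)}$, so $t\min(\bd)\le\gamma$. The vector $\by=t\bu-\bx$ is nonnegative and $\|\by\|^2=t^2+\|\bx\|^2$. Hence $\min(\bu)\|\bx\|\le\min(\bu)\,\be^T\by\le\bu^T\by=t$, which proves (\ref{key}).

If $J\bx=\gamma\bu$ and $\bu^T\bx=0$, then (\ref{key}) applies to both $(\bx,\gamma)$ and $(-\bx,-\gamma)$, so $\gamma=0$ and $\bx=0$. Thus the square system (\ref{newton}) is nonsingular. Its solution satisfies $J\Delta\le\delta\bu$, so (\ref{key}) gives the first inequality in (\ref{step}). In particular $\delta\ge0$, and $\delta=0$ forces $\Delta=0$ and then $\br=0$.

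Finally, $\bx=-(\bu+\Delta)$ satisfies $J\bx=-\delta\bu-\bd\bu<0$. As $J\bu>0$, (\ref{mp}) shows that $\max(\bx/\bu)<0$.
\end{proof}

For $0\le\theta\le1$, the vector $\bw_k(\theta)=\bu_k+\theta\Delta_k$ is a convex combination of $\bu_k$ and $\bu_k+\Delta_k$, and $\bu_k^T\bw_k(\theta)=1$. Therefore
\begin{equation}\label{w}
\bw_k(\theta)>0,\qquad 1\le\sqrt{1+\theta^2\|\Delta_k\|^2}=\|\bw_k(\theta)\|\le\be^T\bw_k(\theta)\le\frac1{\min(\bu_k)} .
\end{equation}
So every choice of $\theta_k\in(0,1]$ gives $\bu_{k+1}>0$.

\subsection{The choice of $\theta_k$}\label{sec:theta}
Put
\[
\Phi(\bw)=\cA(\bw/\|\bw\|)\,\bw,\qquad \bp_k(\theta)=\Phi(\bw_k(\theta))-\lambda_k\bw_k(\theta),
\]
so that
\begin{equation}\label{ratio}
\bg(\bu_{k+1})-\lambda_k\be=\frac{\bp_k(\theta_k)}{\bw_{k+1}} .
\end{equation}

\begin{lemma}\label{lem:taylor}
There is a constant $M>0$ such that, for every positive unit vector $\bu_k$ and every $\theta\in[0,1]$,
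\begin{equation}\label{taylor}
\bp_k(\theta)=(1-\theta)\br_k+\theta\delta_k\bu_k+\bE_k(\theta),\qquad
\|\bE_k(\theta)\|\le M\theta^2\|\Delta_k\|^2\|\bw_k(\theta)\| .
\end{equation}
\end{lemma}

\begin{proof}
The map $\Phi$ is smooth away from $0$ and positively homogeneous of degree $1$. Its second derivative is thus homogeneous of degree $-1$, and is bounded on $\{\|\bw\|\ge1\}$, say by $2M$. By (\ref{w}), the segment $\bw_k(\theta)$ lies in this set, and $\|\bw_k(\theta)\|$ has derivative $0$ at $\theta=0$. Hence
\[
\bp_k(0)=\br_k,\qquad \bp_k'(0)=J_k\Delta_k=\delta_k\bu_k-\br_k,\qquad \|\bp_k''(\theta)\|\le2M\|\Delta_k\|^2 ,
\]
and Taylor's theorem gives (\ref{taylor}).
\end{proof}

The factor $\|\bw_k(\theta)\|\ge1$ in (\ref{taylor}) could be omitted. We keep it so that every constant $M$ allowed in \cite[Lemma 2.4]{Liu} is allowed here; the vector $\mathbf h_k(\theta)$ of that lemma is $\bp_k(\theta)/\|\bw_k(\theta)\|$.

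Fix any $M>0$ for which (\ref{taylor}) holds, and any $\sigma\in(0,1)$. Call $\theta\in(0,1]$ \emph{acceptable} if
\begin{equation}\label{test}
\bp_k(\theta)\ge\sigma\theta\delta_k\bu_k .
\end{equation}
By (\ref{taylor}) and $\br_k\ge0$, a sufficient condition is
\begin{equation}\label{suff}
M\theta\,\|\bw_k(\theta)\|\,\|\Delta_k\|^2\le(1-\sigma)\,\delta_k\min(\bu_k).
\end{equation}
Suppose that $1$ is not acceptable. Then (\ref{suff}) fails at $\theta=1$, so $\Delta_k\ne0$, and $\delta_k>0$ by (\ref{step}). The left side of (\ref{suff}) increases strictly and continuously from $0$. So equality holds at exactly one point $\eta_k\in(0,1)$, and every $\theta\in(0,\eta_k]$ is acceptable. The step rule is as follows.
\begin{quote}
(R)\quad Take $\theta_k=1$ if $1$ is acceptable. Otherwise take any acceptable $\theta_k\ge\eta_k/2$.
\end{quote}
Liu's rule \cite[(2.18)]{Liu}, with parameter $\eta>0$, is the case where $\sigma=1/(1+\eta)$ and every damped step has $\theta_k=\eta_k$. One may instead take the first acceptable number among $1,\frac12,\frac14,\ldots$. This obeys (R), since a rejected number exceeds $\eta_k$, and it requires no knowledge of $M$.

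\begin{theorem}\label{thm:mono}
Algorithm {\rm\ref{alg}} is well defined, and for all $k$ we have $\bu_k>0$,
\begin{equation}\label{mono}
\lambda_{k+1}-\lambda_k\ge\sigma\min(\bu_k)^2\,\theta_k\delta_k\ge0,\qquad \lambda_k<\|A\|+\Gamma .
\end{equation}
\end{theorem}

\begin{proof}
The first two claims follow by induction from Lemma \ref{lem:step} and (\ref{w}). The lower bound follows from (\ref{ratio}) and (\ref{test}), because $\bu_k/\bw_{k+1}\ge\min(\bu_k)^2\,\be$ by (\ref{w}). Finally, $\bu_k^T\br_k\ge0$ gives $\lambda_k\le\bu_k^T\cA(\bu_k)\bu_k<\|A\|+\Gamma$.
\end{proof}

\section{Basic properties of the iteration}
Fix a number $\ell\le\lambda_0$. The constants below depend only on $A,\ba,\Gamma,\sigma,M$ and $\ell$.

\begin{lemma}\label{lem:K}
There are constants $m,L>0$ such that $\bu_k\ge m\be$ and $\|\Delta_k\|\le L\delta_k$ for all $k$.
\end{lemma}

\begin{proof}
By (\ref{mono}), every $\bu_k$ lies in the compact set
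\[
K=\{\bu\ge0:\ \|\bu\|=1,\ \cA(\bu)\bu\ge\ell\bu\}.
\]
Let $\bu\in K$ and $S=\{i:\bu^{(i)}=0\}$, a proper index set. For $i\in S$, the $i$th row of $\cA(\bu)\bu\ge\ell\bu$ reads $\sum_{j\notin S}A_{ij}\bu^{(j)}\ge0$, which forces $A_{ij}=0$ for all $j\notin S$. Since $A$ is irreducible, $S$ is empty. So $\min(\bu)$ is positive on $K$ and has a positive minimum $m$ there. By (\ref{step}) we may take $L=(1+\max(\ba))^2/(2\Gamma m^3)$.
\end{proof}

\begin{lemma}\label{lem:est}
There are constants $c_1,c_2,\kappa>0$ such that, for all $k$,
\begin{enumerate}
\item[{\rm(i)}] $\|\bu_{k+1}-\bu_k\|\le L\theta_k\delta_k$ and $\theta_k\delta_k\le c_1(\lambda_{k+1}-\lambda_k)$;
\item[{\rm(ii)}] if $\theta_k<1$, then $\theta_k\delta_k\ge\kappa$;
\item[{\rm(iii)}] if $\theta_k=1$, then $\|\bg(\bu_{k+1})-(\lambda_k+\delta_k)\be\|\le c_2\delta_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). With $s=\|\bw_{k+1}\|\ge1$ we have $\|\bu_{k+1}-\bu_k\|^2=2-2/s\le s^2-1=\theta_k^2\|\Delta_k\|^2$, which gives the first inequality. The second is (\ref{mono}), with $c_1=1/(\sigma m^2)$.

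(ii). By (R), the definition of $\eta_k$, and (\ref{w}),
\[
\theta_k\delta_k\ge\frac{\eta_k\delta_k}{2}
=\frac{(1-\sigma)\,\delta_k^2\min(\bu_k)}{2M\|\bw_k(\eta_k)\|\,\|\Delta_k\|^2}
\ge\frac{(1-\sigma)m^2}{2ML^2}=:\kappa .
\]

(iii). By (\ref{ratio}) and (\ref{taylor}), the vector in question is $(\bE_k(1)-\delta_k\Delta_k)/\bw_{k+1}$. Since $\bw_{k+1}\ge m\|\bw_{k+1}\|\be$ and $\|\bw_{k+1}\|\ge1$, we may take $c_2=(ML^2+L)/m$.
\end{proof}

The last property does not involve the iteration.

\begin{lemma}\label{lem:cw}
If $\bu$ and $\bv$ are distinct positive unit vectors, then $\min(\bg(\bu))<\max(\bg(\bv))$.
\end{lemma}

\begin{proof}
The two vectors have the same norm, so $t=\max(\bv/\bu)>1$. Let $t$ be attained at $i$. Dividing (\ref{mp}) by $\bv^{(i)}=t\bu^{(i)}$ gives $(A\bv/\bv)^{(i)}\ge(A\bu/\bu)^{(i)}$. The function $s\mapsto\Gamma(1-1/(\ba^{(i)}+s^2))$ is strictly increasing for $s>0$, and $\bv^{(i)}>\bu^{(i)}$. Hence $\bg(\bv)^{(i)}>\bg(\bu)^{(i)}$.
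\end{proof}

\section{Convergence analysis}

\subsection{Global convergence of NNI}
We sum the estimates of Lemma \ref{lem:est} over $k$.

\begin{theorem}\label{thm:global}
Let $A$ be an irreducible $Z$-matrix, $\ba>0$ and $\Gamma>0$. Then {\rm(\ref{naep})} has exactly one solution $(\bu_*,\lambda_*)$ with $\bu_*>0$. For every positive unit vector $\bu_0$, Algorithm {\rm\ref{alg}} with rule {\rm(R)} produces positive vectors $\bu_k\to\bu_*$ and numbers $\lambda_k\to\lambda_*$. We have $\lambda_k<\lambda_{k+1}$ unless $\bu_k=\bu_*$, and $\theta_k=1$ for all but finitely many $k$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:mono}, $\lambda_k$ increases to a finite limit $\lambda_*$. By Lemma \ref{lem:est}(i), the series $\sum\theta_k\delta_k$ and $\sum\|\bu_{k+1}-\bu_k\|$ converge. Hence $\bu_k$ tends to a unit vector $\bu_*\ge m\be$, and
\begin{equation}\label{tail}
\|\bu_k-\bu_*\|\le Lc_1(\lambda_*-\lambda_k).
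\end{equation}
Since $\theta_k\delta_k\to0$, Lemma \ref{lem:est}(ii) shows that $\theta_k=1$ for all large $k$, and so $\delta_k\to0$. Letting $k\to\infty$ in Lemma \ref{lem:est}(iii) gives $\bg(\bu_*)=\lambda_*\be$. Thus $(\bu_*,\lambda_*)$ solves (\ref{naep}).

If $(\bv,\mu)$ were a positive solution with $\bv\ne\bu_*$, Lemma \ref{lem:cw} would give both $\mu<\lambda_*$ and $\lambda_*<\mu$. This proves uniqueness. In particular, $\bu_k\ne\bu_*$ implies $\br_k\ne0$, hence $\delta_k>0$ by Lemma \ref{lem:step}, and $\lambda_{k+1}>\lambda_k$ by (\ref{mono}).
\end{proof}

\subsection{Quadratic convergence of NNI}
Lemma \ref{lem:cw} also gives the rate.

\begin{theorem}\label{thm:quad}
Under the assumptions of Theorem {\rm\ref{thm:global}}, there is a constant $C$ such that, for all $k\ge0$,
\[
0\le\lambda_*-\lambda_{k+1}\le C(\lambda_*-\lambda_k)^2,\qquad
\|\bu_{k+1}-\bu_*\|\le C\|\bu_k-\bu_*\|^2 .
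\]
For each fixed $\ell$, one constant serves all initial vectors with $\lambda_0\ge\ell$.
\end{theorem}

\begin{proof}
Put $\varepsilon_k=\lambda_*-\lambda_k\ge0$. Lemma \ref{lem:est}(i) gives $\theta_k\delta_k\le c_1\varepsilon_k$, and Lemma \ref{lem:cw} gives $\lambda_*\le\max(\bg(\bu_{k+1}))$, which is also true if $\bu_{k+1}=\bu_*$. If $\theta_k=1$, then by Lemma \ref{lem:est}(iii),
\[
\varepsilon_{k+1}\le\max(\bg(\bu_{k+1}))-\min(\bg(\bu_{k+1}))\le2c_2\delta_k^2\le2c_2c_1^2\,\varepsilon_k^2 .
\]
If $\theta_k<1$, then $\kappa\le c_1\varepsilon_k$ by Lemma \ref{lem:est}(ii), so $\varepsilon_{k+1}\le\varepsilon_k\le(c_1/\kappa)\,\varepsilon_k^2$. This proves the first estimate.

The map $\bg$ is smooth on the box $[m,1]^n$, so it has a Lipschitz constant $c_3$ there. Hence $\varepsilon_k=\max(\bg(\bu_*)-\bg(\bu_k))\le c_3\|\bu_k-\bu_*\|$. Together with (\ref{tail}), this shows that $\varepsilon_k$ and $\|\bu_k-\bu_*\|$ bound each other up to constant factors. The second estimate therefore follows from the first.
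\end{proof}

\begin{remark}\rm
For computations, Liu suggests halving $\theta$ only until $\bp_k(\theta)>0$. If $\bu_k\ne\bu_*$, every acceptable $\theta$ passes this weaker test. So that procedure terminates, keeps the iterates positive, and increases $\lambda_k$ strictly. Once $\lambda_*-\lambda_k<\kappa/c_1$, the full step is acceptable, since a damped step under (R) would raise $\lambda_k$ above $\lambda_*$. From then on the procedure agrees with (R), so it converges quadratically. We do not claim that it converges from every $\bu_0$. Liu's proof of global convergence does not cover it either, as that proof uses (\ref{test}) in the form \cite[(2.24)]{Liu}. Halving until (\ref{test}) holds, with any fixed $\sigma\in(0,1)$, gives the global guarantee.
\end{remark}

\section{Conclusion}
Under rule (R), the global and quadratic convergence of NNI follow from the maximum principle (\ref{mp}) and the expansion (\ref{taylor}), and the same argument yields existence and uniqueness of the positive solution. The saturable form of the nonlinearity plays almost no part. Suppose that $\cA(\bu)=A+\mathrm{diag}(f_1(\bu^{(1)}),\ldots,f_n(\bu^{(n)}))$, where $A$ is an irreducible $Z$-matrix and each $f_i\in C^2(\mathbb R)$ has $f_i'>0$ on $(0,1]$. Then the proofs apply with $\bd_k^{(i)}=\bu_k^{(i)}f_i'(\bu_k^{(i)})$, and only the value of $L$ and the upper bound in (\ref{mono}) change. This includes the Gross--Pitaevskii nonlinearity $f_i(s)=\beta s^2$, $\beta>0$, considered in \cite{HY1}.

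\end{document}
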